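\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\DR}{\mathrm{DR}}
\newcommand{\PoD}{\mathrm{PoD}}
\newcommand{\NP}{\ensuremath{\mathtt{NP}}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Gallai Identity for Connected Subgraph Defense Games\\ on 2-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a connected subgraph defense game, a \emph{defender} guards a random connected set of $\lambda$ nodes in a network $G$ with $n$ nodes, where $2\le\lambda\le n$. The \emph{defense ratio} $\DR(G)$ is the reciprocal of the probability that an attacker is caught in equilibrium. For $\lambda=2$, Gallai's identity expresses this ratio through fractional matchings. We ask whether packings still determine it for larger $\lambda$. We prove that they do on every 2-connected network:
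\[
(\lambda-1)\cdot\DR(G)+\nu^*(G)=n,
\]
where $\nu^*(G)$ is the fractional packing number of the connected sets of $\lambda$ nodes.

As a consequence, every $\kappa$-connected network with $\kappa\lambda\ge n$ is \emph{defense-optimal}: some distribution over connected sets of $\lambda$ nodes covers all nodes with the same probability. This is a fractional counterpart of the Gy\H{o}ri--Lov\'asz theorem for parts of equal size, and it needs no divisibility assumption. The threshold is sharp, and for these networks we compute an exact Nash equilibrium in polynomial time. In contrast, for every fixed $\kappa\ge1$, deciding defense-optimality is \NP-complete on $\kappa$-connected networks with $(\kappa+2)\lambda=n$. Finally, for $2\le\kappa<n$, we show that the Price of Defense of $\kappa$-connected networks is exactly $\max\{\frac n\lambda,\frac{n-\kappa}{\lambda-1}\}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

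Communication networks are usually built to survive the failure of a node. One would expect this redundancy also to help a security mechanism that can inspect only one connected region at a time, since it gives the mechanism more regions to choose from. We measure this benefit in the \emph{Connected Subgraph Defense (CSD) games} of Akrida, Deligkas, Melissourgos and Spirakis~\cite{ADMS}.

\paragraph{The game and the question.}
Each of $k$ attackers picks a vertex of a graph $G$ with $n$ vertices. A defender picks $\lambda$ vertices that induce a connected subgraph, called a \emph{$\lambda$-subgraph}, and catches the attackers on it. All players may randomize. The equilibrium defense ratio $\DR(G)$ is $k$ divided by the expected number of attackers caught. It is at least $n/\lambda$, and $G$ is \emph{defense-optimal} when equality holds.

Defending is a \emph{covering} problem: $\DR(G)$ is the least total weight that can be put on $\lambda$-subgraphs so that every vertex receives at least $1$. In the corresponding \emph{packing} problem, every vertex may receive at most $1$ and the total weight is maximized. We denote this maximum by $\nu^*(G)$. When $\lambda=2$, the two optima are the fractional edge cover number and the fractional matching number, and by the fractional form of Gallai's identity~\cite{Gallai,Schrijver} they add up to $n$. This is why matching theory describes the game for $\lambda=2$~\cite{PoD,PoDfrac}.

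The classical proof extends a matching by one edge for each exposed vertex. For larger $\lambda$, the analogous identity would require the leftover vertices to be covered $\lambda-1$ at a time, although they may lie far apart. Indeed, the analogue already fails for $\lambda=3$ on the path with four vertices. So we ask:
\begin{quote}
\emph{On which networks does the packing number still determine the value of the game?}
\end{quote}

\subsection{Our results}

Throughout, $2\le\lambda\le n$. Our main result (Theorem~\ref{thm:gallai}) is that the identity
\begin{equation}\label{eq:main}
(\lambda-1)\cdot\DR(G)+\nu^*(G)=n
\end{equation}
holds for every 2-connected graph. More generally, it holds for every connected graph in which no single vertex cuts off a component with fewer than $\lambda-1$ vertices. For $\lambda=2$ this condition is vacuous, and we recover the classical identity. For every $\lambda\ge3$, the bound $\lambda-1$ cannot be lowered. On the same graphs, every minimum fractional transversal of the $\lambda$-subgraphs gives an equilibrium strategy for the attackers by an explicit formula.

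We then find how much connectivity guarantees an optimal defense. Every $\kappa$-connected graph with $\kappa\lambda\ge n$ is defense-optimal, and whenever $\kappa\lambda<n$ some $\kappa$-connected graph is not (Theorem~\ref{thm:threshold}). For example, every 2-connected graph is defense-optimal for all $\lambda\ge n/2$. Two units below the threshold, at $\kappa=n/\lambda-2$, recognizing defense-optimal graphs is \NP-complete for every fixed $\kappa\ge1$ (Theorem~\ref{thm:hard}). In particular, this confirms Conjecture~1 of~\cite{ADMS}.

The Price of Defense is the largest defense ratio in a class of graphs. Over all connected graphs it lies between $\lfloor\frac{2(n-1)}{\lambda+1}\rfloor$ and $\frac{2n+\lambda-3}{\lambda}$~\cite{ADMS}. Over $\kappa$-connected graphs with $2\le\kappa<n$, we show that it equals
\[
\max\Big\{\frac n\lambda,\ \frac{n-\kappa}{\lambda-1}\Big\}
\]
(Theorem~\ref{thm:pod}). Thus 2-connectivity alone halves it, asymptotically, when $\lambda$ and $n/\lambda$ are both large. On every such graph, a defense strategy that guarantees this ratio can be computed in time polynomial in $n$, with $\lambda$ and $\kappa$ part of the input (Theorem~\ref{thm:algo}). When $\kappa\lambda\ge n$, this gives an exact equilibrium.

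The main step is a statement about vertex costs of both signs (Theorem~\ref{thm:cancel}). By duality, \eqref{eq:main} says that allowing negative entries does not make fractional transversals cheaper, provided that all entries remain at most $1$. We prove this by cancelling the negative entries against positive ones, without lowering the cost of the cheapest $\lambda$-subgraph.

\subsection{Related work}

Mavronicolas et al.~\cite{PoD,PoDfrac} studied the case $\lambda=2$ and related optimal defense to fractional perfect matchings. Akrida et al.~\cite{ADMS} introduced general $\lambda$. Besides the bounds quoted above, they characterized the defense-optimal trees, computed the defense ratio in time polynomial in $\binom n\lambda$, and approximated it within a factor of $2+\frac{\lambda-3}{n}$. We know of no earlier form of~\eqref{eq:main} for $\lambda\ge3$.

The closest result in graph theory is the theorem of Gy\H{o}ri~\cite{Gyori} and Lov\'asz~\cite{Lovasz}: a $\kappa$-connected graph can be partitioned into $\kappa$ connected parts with prescribed sizes and prescribed roots. Hajiaghayi et al.~\cite{HJKM} recently gave a polynomial-time algorithm for it. When $\kappa\lambda\ge n$, that theorem yields $\DR(G)\le\lceil n/\lambda\rceil$, which is optimal only if $\lambda$ divides $n$. Theorem~\ref{thm:threshold} removes the rounding. Its proof does not use the Gy\H{o}ri--Lov\'asz theorem, and it makes no claim about roots or integral partitions.

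The dual of our packing problem is the linear relaxation of \textsc{Component Order Connectivity}. Kumar and Lokshtanov~\cite{KL} use it for kernelization, by showing that certain crown-like structures force variables to take the value $1$. Our Lemma~\ref{lem:one} shows that, on a 2-connected graph, such a variable is present as soon as the optimum is below $n/\lambda$.

Our cancellation process borrows from the primal-dual method for Steiner problems. Clusters that spend their prizes on their surroundings, and the pruning used in the analysis, come from Goemans and Williamson~\cite{GW}. Merging many clusters at one vertex is reminiscent of Klein and Ravi~\cite{KR}. Garg~\cite{Garg} and Paul et al.~\cite{Paul} extract trees of prescribed size or cost from such processes and obtain 2-approximations. An identity leaves no room for any loss, and the payment rule and the invariant of Section~\ref{sec:cancel} are designed to incur none.

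\section{Preliminaries}\label{sec:prel}

\paragraph{The game.}
Let $G=(V,E)$ be a simple connected graph with $n$ vertices, and let $2\le\lambda\le n$. We identify a $\lambda$-subgraph with its vertex set and write $\mathcal C$ for the family of all $\lambda$-subgraphs. For $f\colon V\to\mathbb R$ and $S\subseteq V$ we put $f(S):=\sum_{v\in S}f(v)$. A graph is \emph{$\kappa$-connected} if it has more than $\kappa$ vertices and stays connected whenever fewer than $\kappa$ of them are deleted.

A defense strategy is a distribution over $\mathcal C$, and an attack strategy is a distribution over $V$. The defender maximizes the expected number of attackers caught, and each attacker minimizes her own probability of being caught. Let $p^*(G)$ be the largest $p$ such that some defense strategy covers every vertex with probability at least $p$. A strategy attaining it is a \emph{best-defense strategy}. Every Nash equilibrium has defense ratio $1/p^*(G)$, regardless of the number of attackers~\cite[Lemma~1]{ADMS}. We denote this number by $\DR(G)$.

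\paragraph{Covering and packing.}
Dividing a best-defense strategy by $p^*(G)$ gives a minimum fractional cover of $V$ by members of $\mathcal C$. Hence, by linear programming duality,
\begin{equation}\label{eq:DRdual}
\DR(G)=\max\{t(V) : t\ge0,\ t(C)\le1\text{ for all }C\in\mathcal C\}.
\end{equation}

\begin{definition}[Fractional Packing Number, $\nu^*$]
A \emph{fractional packing} is a vector $y\in\mathbb R_{\ge0}^{\mathcal C}$ with $\sum_{C\ni v}y_C\le1$ for all $v\in V$. It is a \emph{fractional partition} if all these constraints are tight. The maximum of $\sum_Cy_C$ over all fractional packings is denoted by $\nu^*(G)$.
\end{definition}

A \emph{fractional transversal} is a vector $\rho\in\mathbb R_{\ge0}^V$ with $\rho(C)\ge1$ for all $C\in\mathcal C$. By duality, $\nu^*(G)$ is the minimum of $\rho(V)$ over all fractional transversals. Summing the vertex constraints gives $\nu^*(G)\le n/\lambda\le\DR(G)$, and each of the two inequalities is tight exactly when a fractional partition exists.

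\begin{definition}[Defense-Optimal Graph]
The graph $G$ is \emph{defense-optimal} if $\DR(G)=n/\lambda$ or, equivalently, if $\nu^*(G)=n/\lambda$.
\end{definition}

\begin{definition}[$\lambda$-Solid Graph]
The connected graph $G$ is \emph{$\lambda$-solid} if, for every vertex $v$, every component of $G-v$ has at least $\lambda-1$ vertices.
\end{definition}

Every connected graph is $2$-solid, and every 2-connected graph is $\lambda$-solid for all $\lambda\le n$.

\section{Cancelling negative costs}\label{sec:cancel}

This section contains the technical core of the paper. We work with vertex weights $w$, which will later be the negatives of costs. We first describe the structures from which we will cut out connected sets of a prescribed size, and then a process that produces them.

\subsection{Branches}

Fix a vertex $r$. A set $S\subseteq V\setminus\{r\}$ is \emph{rooted} if $S\cup\{r\}$ induces a connected subgraph. Unions of rooted sets are rooted.

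\begin{definition}[Branch]
Let $w\colon V\to\mathbb R$ and $\pi\in\mathbb R$. A set $X\subseteq V\setminus\{r\}$ is a \emph{$\pi$-branch at $r$ for $w$} if it has an ordering with the following property. Every prefix $S$, including $\emptyset$ and $X$, is rooted, and there is a rooted set $T$ such that
\[
S\subseteq T\subseteq X\qquad\text{and}\qquad w(S)+w(T)\ge2\pi.
\]
We call $T$ a \emph{witness} of $S$.
\end{definition}

In words, if a prefix falls short of $\pi$, then some extension of it exceeds $\pi$ by at least as much. The empty set is a $0$-branch. We regard a branch as given together with its ordering and one witness for each prefix.

\begin{lemma}\label{lem:two}
For $i=1,2$, let $X_i$ be a $\pi_i$-branch at $r$ for $w$, and suppose that $X_1\cap X_2=\emptyset$.
\begin{enumerate}[label=(\alph*)]
\item The set $X_1\cup X_2$ is a $(\pi_1+\pi_2)$-branch at $r$ for $w$.
\item For every integer $m$ with $\max\{|X_1|,|X_2|\}\le m\le|X_1|+|X_2|$, some rooted subset of $X_1\cup X_2$ has exactly $m$ vertices and weight at least $\pi_1+\pi_2$.
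\end{enumerate}
\end{lemma}

\begin{proof}
(a) List $X_1$ and then $X_2$. Every prefix is the union of a prefix of $X_1$ and a prefix of $X_2$, and the union of their witnesses is a witness for it.

(b) Call a witness $T$ of the branch $X_i$ \emph{large} if $|T|\ge m-|X_{3-i}|$. The set $X_i$ itself is a large witness. Among the large witnesses of both branches, choose $T$ maximizing $w(T)-\pi_i$. By symmetry, assume that $i=1$.

Since $0\le m-|X_1|\le m-|T|\le|X_2|$, the branch $X_2$ has a prefix $S$ with $m-|T|$ vertices. Its witness $T'$ has at least $m-|X_1|$ vertices, so it is large. Therefore
\[
w(S)-\pi_2\ \ge\ -\big(w(T')-\pi_2\big)\ \ge\ -\big(w(T)-\pi_1\big),
\]
and $S\cup T$ is the required set.
\end{proof}

\subsection{The payment process}

A \emph{state} is a pair $(H,w)$, where $H\subseteq V$ and $w\colon V\to\mathbb R$ satisfies $w\le0$ on $H$ and $w\ge0$ on $V\setminus H$. The vertices of $H$ are the \emph{hubs}, and the vertex sets of the components of $G-H$ are the \emph{clusters}. A cluster is \emph{active} if its weight is positive. A \emph{link} is an unordered pair of distinct hubs that are adjacent to a common active cluster. There are two kinds of moves.

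\begin{description}
\item[Absorption.] A hub of weight $0$ is removed from $H$. Together with the clusters adjacent to it, it forms a new cluster. No weight changes.

\item[Payment.] This move is allowed only if every active cluster is adjacent to at least two hubs. Choose $\eps>0$ and, for every link $e$, one active cluster $Y_e$ adjacent to both hubs of $e$. Then, for all links $e$ simultaneously, $Y_e$ \emph{pays} $\eps$ to each hub of $e$. This means that the weight of each of the two hubs rises by $\eps$, and weights inside $Y_e$ are lowered by $2\eps$ in total. The result is required to be a state with the same set $H$.
\end{description}

A \emph{run} is a finite sequence of moves. Both moves preserve $w(V)$. Note that every link is paid for, and that it is paid for only once, however many clusters are adjacent to both of its hubs. The next proof relies on both facts.

\begin{lemma}\label{lem:branch}
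Consider a run that starts with weights $w_0$. Let $X$ be a cluster of its last state, and let $r$ be a hub of that state adjacent to $X$. Let $\pi_0$ be the total amount paid to $r$, during the run, by clusters contained in $X$. Then $X$ is a $\pi_0$-branch at $r$ for $w_0$.
\end{lemma}

\begin{proof}
We show, going backwards through the run, that $X$ is a $\pi$-branch at $r$ for the weights of each state, where $\pi$ counts only the payments made after that state. In the last state $\pi=0$ and the weights on $X$ are nonnegative. So any ordering with rooted prefixes works, with each prefix as its own witness. An absorption changes neither the weights nor $\pi$.

It remains to treat a payment that turns $(H,w)$ into $(H,w')$. Let $\pi$ and $\pi'$ be the corresponding amounts, and suppose that $X$ is a $\pi'$-branch for $w'$. From now on, hubs, clusters, active clusters and links are those of $(H,w)$. Since the set of hubs only shrinks during a run, every cluster is contained in $X$ or disjoint from it. For the same reason, a cluster adjacent to a hub in $X$ is contained in $X$.

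For a set $U$ with $r\in U\subseteq(H\cap X)\cup\{r\}$, let $\cl U$ be the union of $U\setminus\{r\}$ and all clusters in $X$ that are adjacent to a vertex of $U$. We will use the following fact.
\begin{itemize}
\item[$(*)$] If $A\subseteq X$ is rooted and $U=(A\cap H)\cup\{r\}$, then $\cl U$ is rooted, and it contains $A$ and every cluster that meets $A$.
\end{itemize}
Indeed, a path in $A\cup\{r\}$ from a cluster to $r$ leaves that cluster through a vertex of $U$. Hence $\cl U$ arises from $A$ by adding clusters adjacent to $U$, including all those that meet $A$.

\medskip\noindent\textbf{The ordering.}
Let $h_1,\dots,h_s$ be the hubs in $X$, in the order given by the branch for $w'$, and let $P_j$ be the prefix that ends with $h_j$. Put $h_0:=r$, $P_0:=\emptyset$ and $U_j:=\{h_0,\dots,h_j\}$. Define
\[
S_0:=\emptyset,\qquad S_j:=\cl{U_{j-1}}\cup\{h_j\}\quad(1\le j\le s).
\]
By $(*)$, each $\cl{U_j}$ is rooted. Applying $(*)$ to $P_j\setminus\{h_j\}$ shows that $S_j=\cl{U_{j-1}}\cup P_j$ for $j\ge1$. So $S_j$ is rooted, and it is obtained from $P_j$ by adding non-hubs. Refine the chain
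\[
S_0\subseteq\cl{U_0}\subseteq S_1\subseteq\cl{U_1}\subseteq\dots\subseteq S_s\subseteq\cl{U_s}=X
\]
to an ordering of $X$ with rooted prefixes. Every prefix lies between $S_j$ and $\cl{U_j}$ for some $j$, and then has $w$-weight at least $w(S_j)$. It therefore suffices to fix $j$, put $S:=S_j$, and find a rooted set $T$ with
\begin{equation}\label{eq:goal}
\cl{U_j}\subseteq T\subseteq X\qquad\text{and}\qquad w(S)+w(T)\ge2\pi.
\end{equation}

\medskip\noindent\textbf{The witness.}
Let $T'$ be the witness of $P_j$ for $w'$, and start with $U:=(T'\cap H)\cup\{r\}\supseteq U_j$. By $(*)$, the set $\cl U$ is rooted and contains every active cluster that meets $T'$. As long as some hub of $U\setminus U_j$ can be deleted from $U$ without destroying these two properties, delete it. Let $U$ now denote the final set, and put $T:=\cl U$.

The set $T'\setminus T$ consists of hubs and of vertices of inactive clusters, so $w'\le0$ on it. The sets $T\setminus T'$ and $S\setminus P_j$ contain no hubs, so $w'\ge0$ on them. Hence
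\begin{equation}\label{eq:old}
w'(S)+w'(T)\ \ge\ w'(P_j)+w'(T')\ \ge\ 2\pi'.
\end{equation}

\medskip\noindent\textbf{The effect of the payment.}
Let $L$ be the set of links $e$ with $Y_e\subseteq X$. A link outside $L$ has no hub in $X$, so it affects neither the weights on $X$ nor $\pi-\pi'$. Both $S$ and $T$ are unions of hubs and whole clusters. Writing $[\,\cdot\,]$ for an indicator, we obtain
\begin{equation}\label{eq:diff}
w(S)+w(T)-2\pi\ =\ w'(S)+w'(T)-2\pi'+\eps\sum_{e\in L}(a_e+b_e),
\end{equation}
where
\[
a_e:=2\,[Y_e\subseteq S]-|e\cap U_j|,\qquad b_e:=2\,[Y_e\subseteq T]-|e\cap U|.
\]
Here the occurrences of $r$ in $e\cap U_j$ and $e\cap U$ account for $\pi-\pi'$.

If $e\in L$ meets $U$, then $Y_e\subseteq T$. So $b_e\ge0$ always, and $b_e=1$ when $|e\cap U|=1$. If $e\in L$ meets $U_j\setminus\{h_j\}$, then $Y_e\subseteq S$. So $a_e\ge0$ unless $e\cap U_j=\{h_j\}$, in which case $a_e\ge-1$. This gives three types of links in $L$:
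\begin{itemize}
\item \emph{bad} links $\{h_j,x\}$ with $x\in U\setminus U_j$, for which $a_e+b_e\ge-1$;
\item \emph{good} links $\{u,u'\}$ with $u\in U\setminus U_j$ and $u'\notin U$, for which $a_e+b_e\ge1$;
\item all other links, for which $a_e+b_e\ge0$.
\end{itemize}
By \eqref{eq:old} and \eqref{eq:diff}, our goal \eqref{eq:goal} follows if there are at least as many good links as bad ones.

\medskip\noindent\textbf{Counting the links.}
Let $Q$ be the set of hubs $x$ for which $\{h_j,x\}$ is a bad link, and let $F$ be the connected subgraph induced by $T\cup\{r\}$. For $u\in U\setminus U_j$, let $B_u$ be the set of vertices of $F$ whose paths to $r$ in $F$ all contain $u$. In particular, $u\in B_u$.

The set $R:=\cl{U_j}\cup\{r\}$ is connected and disjoint from $U\setminus U_j$, so it is disjoint from every $B_u$. Every $x\in Q$ has a neighbor in $R$, because $Y_{\{h_j,x\}}\subseteq R$. It follows that the sets $B_x$, $x\in Q$, are pairwise disjoint. Indeed, suppose that a vertex lies in both $B_x$ and $B_{x'}$, where $x\ne x'$. Follow a path from it towards $r$ until the first of $x,x'$ is reached, and then continue to $r$ inside $R$. This avoids the other one, a contradiction.

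Now fix $x\in Q$, and let $u$ be a hub in $B_x$ at maximum distance from $r$ in $F$. Then $u\in U\setminus U_j$. The vertices of $B_u\setminus\{u\}$ belong to $B_x$ and are farther from $r$ than $u$, so none of them is a hub. Thus $T\setminus B_u$ is a rooted set whose hubs are exactly those of $U\setminus\{r,u\}$. By $(*)$, the set $\cl{U\setminus\{u\}}$ is rooted.

Since $u$ could not be deleted from $U$, some active cluster is contained in $\cl U$ but not in $\cl{U\setminus\{u\}}$. Its only neighbor in $U$ is $u$. As the payment was allowed, this cluster is adjacent to a second hub $u'$, and $u'\notin U$. So $\{u,u'\}$ is a link. It belongs to $L$ because $u\in X$, and hence it is good. Different hubs $x\in Q$ give different hubs $u$, and therefore different good links. This completes the proof.
\end{proof}

\begin{corollary}\label{cor:extract}
Consider a run that starts with weights $w_0$, and a hub $r$ of its last state. Let $X_1$ and $X_2$ be disjoint, possibly empty, unions of clusters of that state adjacent to $r$, with
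\[
\max\{|X_1|,|X_2|\}\le\lambda-1\le|X_1|+|X_2|.
\]
Let $\pi\ge0$ be the total amount paid to $r$ by clusters contained in $X_1\cup X_2$. Then some $\lambda$-subgraph $C$ has $w_0(C)\ge w_0(r)+\pi$. Given the run, with rational weights, $C$ can be found in polynomial time.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:branch} and~\ref{lem:two}(a), each $X_i$ is a $\pi_i$-branch at $r$ for $w_0$, where $\pi_1+\pi_2=\pi$. Apply Lemma~\ref{lem:two}(b) with $m=\lambda-1$ and add the vertex $r$. The proofs of the two lemmas construct all orderings and witnesses explicitly, with polynomial work per move.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}[Cancellation]\label{thm:cancel}
Let $G$ be $\lambda$-solid, and let $c\colon V\to\mathbb R$ satisfy $c(v)\le1$ for all $v$. Then at least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item Some $\lambda$-subgraph $C$ has $c(C)\le1$.
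\item There is $\rho\colon V\to\mathbb R_{\ge0}$ with $\rho(V)=c(V)$ such that, for every $\lambda$-subgraph $C$, some $\lambda$-subgraph $C'$ has $c(C')\le\rho(C)$.
\end{enumerate}
If $c$ is rational with common denominator $D$, then in polynomial time one can find either $C$ as in (a), or $\rho$ as in (b) with a common denominator of at most $n^{2n}D$. In the second case, $C'$ can be computed from $C$ in polynomial time.
\end{theorem}

\begin{proof}
Put $w_0:=-c\ge-1$, and start with the state whose hubs are the vertices of negative weight. If some cluster has at least $\lambda$ vertices, it contains a $\lambda$-subgraph of cost at most $0$, and (a) holds. Otherwise we construct a run in which every cluster has at most $\lambda-1$ vertices.

\medskip\noindent\textbf{The run.}
Suppose that, in the current state, the clusters adjacent to some hub $r$ have at least $\lambda-1$ vertices in total. Take a minimal family of them with this property. Let $X_1$ be one of its members, and let $X_2$ be the union of the others. Corollary~\ref{cor:extract} gives a $\lambda$-subgraph $C$ with $w_0(C)\ge w_0(r)\ge-1$, so (a) holds and we stop. We may therefore assume that in every state we reach,
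\begin{equation}\label{eq:small}
\text{the clusters adjacent to any one hub have at most $\lambda-2$ vertices in total.}
\end{equation}

Since $G$ is connected and $n\ge\lambda$, every cluster is adjacent to a hub. By \eqref{eq:small}, it has at most $\lambda-2$ vertices. A cluster adjacent to only one hub $v$ would be a component of $G-v$, which is impossible in a $\lambda$-solid graph. So payments are allowed.

If some hub has weight $0$, absorb it. By \eqref{eq:small}, the new cluster has at most $\lambda-1$ vertices. If no hub has weight $0$ but some cluster is active, make a payment with an arbitrary choice of the clusters $Y_e$ and the largest feasible $\eps$. This brings the weight of a hub, or of an active cluster, to $0$. The number of hubs plus the number of active clusters is at most $n$ and never increases. It drops with every absorption and whenever a cluster becomes inactive. So after at most $n$ payments and $n$ absorptions we reach a state $(H,w)$ without active clusters. Put $\rho:=-w$. Then $\rho\ge0$, $\rho$ vanishes outside $H$, and $\rho(V)=c(V)$.

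\medskip\noindent\textbf{From $C$ to $C'$.}
Let $C$ be a $\lambda$-subgraph. In every state of the run, add $\rho(v)$ to the weight of each $v\in C\cap H$. Such a vertex is a hub throughout, and its weight only rises, ending at $-\rho(v)$. So its modified weight is never positive. The weights inside the clusters are untouched. Hence the same moves form a run from the modified initial weights $\widetilde w_0$, and at its end all hubs in $C$ have weight $0$.

Order $C$ so that every nonempty prefix is connected. Since clusters have fewer than $\lambda$ vertices, $C$ contains a hub. Extend the modified run by absorbing the hubs of $C$ one at a time, in this order. At every moment, the hubs absorbed in this extension lie in a single cluster $K$, which is adjacent to the next hub to be absorbed. Before the first of these absorptions we put $K:=\emptyset$. All clusters other than $K$ are clusters of $(H,w)$.

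After all these absorptions we would have $C\subseteq K$. So we can stop just before the first hub $r$ whose absorption would make $|K|\ge\lambda$. Let $X_1:=K$, and let $X_2$ be the union of the other clusters adjacent to $r$. Then $|X_1|\le\lambda-1\le|X_1|+|X_2|$ by the choice of $r$, and $|X_2|\le\lambda-2$ by \eqref{eq:small}.

Every cluster that ever paid $r$ is adjacent to $r$, so it is now contained in $X_1\cup X_2$. Since $r$ now has weight $0$, these payments add up to $-\widetilde w_0(r)$. Corollary~\ref{cor:extract} gives a $\lambda$-subgraph $C'$ with $\widetilde w_0(C')\ge0$. That is,
\[
c(C')\le\rho(C\cap C')\le\rho(C),
\]
which proves (b).

\medskip\noindent\textbf{Running time.}
Each $\eps$ is the absolute weight of a hub or of a cluster, divided by an integer that is at most $n^2$. Let each cluster pay by emptying its vertices one after another. Then a payment multiplies the common denominator by at most $n^2$, and all weights move towards $0$. The remaining claims follow from Corollary~\ref{cor:extract}.
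\end{proof}

\section{Nash equilibria and fractional packings}\label{sec:gallai}

We now derive the identity. Call $c\colon V\to\mathbb R$ a \emph{signed transversal} if $c(v)\le1$ for all $v\in V$ and $c(C)\ge1$ for all $C\in\mathcal C$.

\begin{lemma}\label{lem:signed}
For every connected graph $G$, the minimum of $c(V)$ over all signed transversals $c$ equals $n-(\lambda-1)\cdot\DR(G)$.
\end{lemma}

\begin{proof}
Substitute $c=1-(\lambda-1)t$ in \eqref{eq:DRdual}. The condition $t\ge0$ becomes $c\le1$. Since $c(C)=\lambda-(\lambda-1)t(C)$, the condition $t(C)\le1$ becomes $c(C)\ge1$. Finally, $c(V)=n-(\lambda-1)t(V)$.
\end{proof}

\begin{theorem}[Gallai identity]\label{thm:gallai}
Every $\lambda$-solid graph $G$, and in particular every 2-connected graph, satisfies
\[
(\lambda-1)\cdot\DR(G)+\nu^*(G)=n.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:signed}, we have to show that the minimum total of a signed transversal is $\nu^*(G)$. A minimum fractional transversal has no entry above $1$, so it is a signed transversal with total $\nu^*(G)$.

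Conversely, let $c$ be a signed transversal and let $0<\delta<1$. The function $c_\delta:=(1-\delta)c+\delta$ is at most $1$ everywhere, and $c_\delta(C)\ge1+\delta(\lambda-1)>1$ for all $C\in\mathcal C$. So case (b) of Theorem~\ref{thm:cancel} applies to $c_\delta$, and the resulting $\rho$ is a fractional transversal. Hence $\nu^*(G)\le\rho(V)=c_\delta(V)$. Letting $\delta\to0$ gives $\nu^*(G)\le c(V)$.
\end{proof}

The attackers can therefore play the complement of a transversal.

\begin{corollary}\label{cor:attack}
Let $G$ be $\lambda$-solid, and let $\rho$ be a minimum fractional transversal. Suppose that every attacker chooses each vertex $v$ with probability $\frac{1-\rho(v)}{n-\nu^*(G)}$, and that the defender plays a best-defense strategy. Then the resulting profile is a Nash equilibrium.
\end{corollary}

\begin{proof}
The given numbers form a distribution. By Theorem~\ref{thm:gallai}, it gives every $\lambda$-subgraph probability at most $\frac{\lambda-1}{n-\nu^*(G)}=p^*(G)$. The defender covers every vertex with probability at least $p^*(G)$. So each attacker is caught with probability exactly $p^*(G)$, and no player gains by deviating.
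\end{proof}

\begin{observation}\label{obs:sharp}
For every $\lambda\ge3$, the identity fails for some connected graph $G$ in which every component of every $G-v$ has at least $\lambda-2$ vertices.
\end{observation}

\begin{proof}
Join two disjoint cliques of size $\lambda-1$ by one edge. Every $\lambda$-subgraph contains both ends of this edge, so $\nu^*(G)=1$. It also contains exactly half of the remaining $2(\lambda-2)$ vertices, so $\DR(G)\ge2$. The left side of \eqref{eq:main} is thus at least $2\lambda-1$, whereas $n=2\lambda-2$.
\end{proof}

\section{Defense-Optimal Graphs}\label{sec:optimal}

The packing number is easy to bound by deleting vertices, and we use this to find the connectivity that forces defense-optimality. We then show that slightly less connectivity leaves a hard problem.

\subsection{The connectivity threshold}

For $c\colon V\to\mathbb R$ and $\alpha\ge1$, define the \emph{$\alpha$-stretch} of $c$ as $c':=\frac1\lambda+\alpha\big(c-\frac1\lambda\big)$. It satisfies
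\begin{equation}\label{eq:stretch}
c'(C)-1=\alpha\big(c(C)-1\big)\quad\text{for all }C\in\mathcal C,
\qquad
c'(V)-\frac n\lambda=\alpha\Big(c(V)-\frac n\lambda\Big).
\end{equation}
Stretching a fractional transversal may create negative entries, but by Theorem~\ref{thm:gallai} these do no harm.

\begin{lemma}\label{lem:one}
If $G$ is $\lambda$-solid and not defense-optimal, then every minimum fractional transversal has an entry equal to $1$.
\end{lemma}

\begin{proof}
Let $\rho$ be a minimum fractional transversal, so that $\rho\le1$ and $\rho(V)=\nu^*(G)<n/\lambda$. Suppose that all entries are below $1$. By \eqref{eq:stretch}, for $\alpha$ slightly larger than $1$ the $\alpha$-stretch of $\rho$ is a signed transversal with total less than $\nu^*(G)$. This contradicts Lemma~\ref{lem:signed} and Theorem~\ref{thm:gallai}.
\end{proof}

For $1\le\kappa<n$, let $G_{n,\kappa}$ be the graph that consists of a clique of size $\kappa$, an independent set of size $n-\kappa$, and all edges between the two. It is $\kappa$-connected.

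\begin{lemma}\label{lem:nu}
For $\kappa\ge1$, every $\kappa$-connected graph $G$ satisfies $\nu^*(G)\ge\min\{\kappa,n/\lambda\}$. Equality holds for $G_{n,\kappa}$.
\end{lemma}

\begin{proof}
We use induction on $\kappa$. A connected graph with at least $\lambda$ vertices has a $\lambda$-subgraph, which settles $\kappa=1$. Let $\kappa\ge2$. We may assume that $\nu^*(G)<n/\lambda$, and then $n>\lambda$. By Lemma~\ref{lem:one}, a minimum fractional transversal $\rho$ has $\rho(v)=1$ for some $v$. The graph $G-v$ is $(\kappa-1)$-connected and has at least $\lambda$ vertices, and the restriction of $\rho$ is a fractional transversal for it. Therefore
\[
\nu^*(G)\ \ge\ 1+\nu^*(G-v)\ \ge\ 1+\min\Big\{\kappa-1,\frac{n-1}\lambda\Big\}\ \ge\ \min\Big\{\kappa,\frac n\lambda\Big\}.
\]
In $G_{n,\kappa}$ every $\lambda$-subgraph meets the clique, so $\nu^*(G_{n,\kappa})\le\min\{\kappa,n/\lambda\}$.
\end{proof}

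\begin{theorem}\label{thm:threshold}
Let $1\le\kappa<n$ and $2\le\lambda\le n$. All $\kappa$-connected graphs with $n$ vertices are defense-optimal if and only if $\kappa\lambda\ge n$.
\end{theorem}

\begin{proof}
A graph is defense-optimal exactly when $\nu^*(G)=n/\lambda$, so this follows from Lemma~\ref{lem:nu}.
\end{proof}

\subsection{Below the threshold}

The next reduction uses pendant vertices to force the composition of a connected set. Similar devices are standard for connected partition problems, whose hardness goes back to Dyer and Frieze~\cite{DF}.

\begin{theorem}\label{thm:hard}
For every fixed $\kappa\ge1$, it is \NP-complete to decide, given $\lambda$ and a $\kappa$-connected graph with $(\kappa+2)\lambda$ vertices, whether the graph is defense-optimal.
\end{theorem}

\begin{proof}
If a fractional partition exists, then there is a basic one, which uses at most $n$ subgraphs. So the problem is in \NP. For hardness we reduce from \textsc{Set Cover}. We are given $d$ elements, $m$ sets that together contain all elements, and an integer $1\le b\le m$. The question is whether $b$ of the sets cover all elements. Put $M:=m+1$ and $\lambda:=(d+1)M+b$.

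We first build a graph $F$. Take a clique consisting of two vertices $z,z'$ and one vertex for each set. Add one vertex for each element, adjacent to the sets that contain it. Attach $M-1$ leaves to $z$ and to each element vertex, and attach $\lambda-1-(m-b)$ leaves to $z'$. Then $F$ has $2\lambda$ vertices. To obtain $G$, add $\kappa(\lambda-1)$ isolated \emph{dummy} vertices, and then $\kappa$ \emph{apex} vertices adjacent to all other vertices. The graph $G$ is $\kappa$-connected and has $(\kappa+2)\lambda$ vertices.

Suppose that $b$ sets cover all elements. These sets, together with $z$, the element vertices and their leaves, form a $\lambda$-subgraph. So does the rest of $F$. Each apex forms another one with $\lambda-1$ dummies. This partitions $V$, so $G$ is defense-optimal.

Conversely, let $y$ be a fractional partition. A $\lambda$-subgraph that contains a dummy also contains an apex, and the subgraphs containing an apex have total weight at most $\kappa$. As $\kappa(\lambda-1)$ dummies must be covered, every subgraph in the support of $y$ either consists of an apex and $\lambda-1$ dummies, or lies in $F$.

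It follows that a subgraph in the support that contains one of the attached leaves also contains the vertex to which that leaf is attached. Both vertices receive total weight $1$, so the converse holds as well. Now take $C$ in the support with $z\in C$. It does not contain $z'$, because $z$, $z'$ and their leaves make up more than $\lambda$ vertices. If $C$ contains $i$ element vertices and $j$ set vertices, then $(i+1)M+j=(d+1)M+b$. Since $0\le j,b<M$, we get $i=d$ and $j=b$. As $C$ is connected, its $b$ sets cover all elements.
\end{proof}

\section{An algorithm for $\kappa$-connected graphs}\label{sec:algo}

In this section we make the bound of Lemma~\ref{lem:nu} constructive. We first compute a good reply to any given attack. Then we combine polynomially many replies into a defense strategy, using the ellipsoid method in the manner of Carr and Vempala~\cite{CV}.

\begin{lemma}\label{lem:oracle}
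Let $G$ be $\kappa$-connected with $\kappa\ge2$. Let $c\colon V\to\mathbb Q$ satisfy $c\le1$ and $c(V)\le\min\{\kappa,n/\lambda\}$. Then a $\lambda$-subgraph $C$ with $c(C)\le1$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Call a $\lambda$-subgraph \emph{cheap} if its cost is at most $1$. By \eqref{eq:stretch}, stretching $c$ does not change which subgraphs are cheap, and it does not increase $c(V)$. If $n=\lambda$ or $\max_vc(v)\le1/\lambda$, then every $\lambda$-subgraph is cheap. So assume that neither holds.

\medskip\noindent\textbf{Case 1: $\kappa\ge3$.}
Stretch $c$ so that its maximum is exactly $1$, and delete a vertex of cost $1$. The remaining graph is $(\kappa-1)$-connected and has total cost at most $\min\{\kappa-1,(n-1)/\lambda\}$, so we recurse. Successive stretches compose to a single stretch, which is determined by one entry of the original $c$. Hence the numbers keep polynomial size.

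\medskip\noindent\textbf{Case 2: $\kappa=2$ and $n\ge2\lambda$.}
Apply Theorem~\ref{thm:cancel}. Either we get a cheap subgraph, or we get $\rho\ge0$ with $\rho(V)\le2$. An $st$-numbering of a 2-connected graph is an ordering in which all prefixes and all suffixes are connected, and one can be computed in linear time~\cite{ET}. Its first $\lambda$ and last $\lambda$ vertices form two disjoint $\lambda$-subgraphs. One of them has $\rho(C)\le1$, and the corresponding $C'$ is cheap.

\medskip\noindent\textbf{Case 3: $\kappa=2$ and $\lambda<n<2\lambda$.}
Let $D$ be a common denominator of $c$, put $\alpha:=1+1/\lambda$, and choose $N=O(\lambda\log(\lambda D))$ with $\alpha^N>\lambda D$. Starting from $c_0:=c$, we construct functions $c_i\le1$ with $c_i(V)\le n/\lambda\le2-1/\lambda$.

For $i<N$, apply Theorem~\ref{thm:cancel} to $c_i$. If it returns a subgraph that is cheap for $c_i$, stop. Otherwise it returns some $\rho_i\ge0$. If $\rho_i(v)\ge1-1/\lambda$ for a vertex $v$, then any $\lambda$-subgraph $C$ of $G-v$ has $\rho_i(C)\le1$. We convert it into a subgraph that is cheap for $c_i$, and stop. If there is no such vertex, let $c_{i+1}$ be the $\alpha$-stretch of $\rho_i$. Its entries are at most $\frac1\lambda+\alpha(1-\frac2\lambda)<1$, and $c_{i+1}(V)\le n/\lambda$ by \eqref{eq:stretch}.

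By Theorem~\ref{thm:cancel} and \eqref{eq:stretch}, from any $\lambda$-subgraph $C$ we can compute a $\lambda$-subgraph $C'$ with
\[
c_i(C')-1\ \le\ \rho_i(C)-1\ =\ \frac{c_{i+1}(C)-1}{\alpha}.
\]
If we stopped early, these conversions lead back to a subgraph that is cheap for $c$. If we reached $c_N$, start from any $\lambda$-subgraph, whose $c_N$-cost is at most $\lambda$. The conversions lead to a subgraph of $c$-cost at most $1+\lambda\alpha^{-N}<1+1/D$. This cost is a multiple of $1/D$, so it is at most $1$.

Finally, all entries of $c_1,\dots,c_N$ lie in $[-1,1]$, and each round multiplies the common denominator by at most $n^{2n}\lambda^2$. So the running time is polynomial.
\end{proof}

\begin{theorem}\label{thm:algo}
Given $\kappa\ge2$, a $\kappa$-connected graph $G$ and $2\le\lambda\le n$, one can compute in time polynomial in $n$ a defense strategy that covers every vertex with probability at least
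\[
p:=\min\Big\{\frac\lambda n,\ \frac{\lambda-1}{n-\kappa}\Big\}.
\]
If $\kappa\lambda\ge n$, this strategy and uniformly random attacks form a Nash equilibrium.
\end{theorem}

\begin{proof}
Put $\mu:=\min\{\kappa,n/\lambda\}$, so that $p=\frac{\lambda-1}{n-\mu}$. Given a rational distribution $t$ over $V$, apply Lemma~\ref{lem:oracle} to $c:=1-(n-\mu)t$, whose total is $\mu$. It returns a $\lambda$-subgraph with $c(C)\le1$, that is, with $t(C)\ge p$.

Let $\eta:=1/(n\cdot(n+1)!)$, and consider the polytope of all distributions $t$ with $t(C)\le p-\eta$ for every $C\in\mathcal C$. We can find a violated constraint for every rational point. So the ellipsoid method~\cite{GLS} establishes in polynomial time that this polytope is empty. In doing so, it produces a polynomially large family $\mathcal F\subseteq\mathcal C$ whose constraints already define an empty polytope. Hence
\[
p_{\mathcal F}:=\min_t\max_{C\in\mathcal F}t(C)>p-\eta,
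\]
where $t$ ranges over all distributions.

The number $p_{\mathcal F}$ is the optimum of a linear program with $n+1$ variables and coefficients in $\{0,\pm1\}$, so its denominator is at most $(n+1)!$. The denominator of $p$ is at most $n$. Therefore $p_{\mathcal F}\ge p$. By the minimax theorem, some distribution over $\mathcal F$ covers every vertex with probability at least $p$, and we find it by linear programming.

If $\kappa\lambda\ge n$, then $p=\lambda/n$, and every vertex is covered with exactly this probability. So the attackers are indifferent between all vertices. Against uniform attacks, the defender is indifferent between all $\lambda$-subgraphs.
\end{proof}

Since $p^*(G)\le\lambda/n$, on every 2-connected graph this strategy is within a factor of $\frac{\lambda}{\lambda-1}$ of a best-defense strategy.

\section{The Price of Defense of $\kappa$-connected graphs}\label{sec:pod}

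Let $\PoD_\kappa(n,\lambda)$ denote the maximum of $\DR(G)$ over all $\kappa$-connected graphs $G$ with $n$ vertices.

\begin{theorem}\label{thm:pod}
For all $2\le\kappa<n$ and $2\le\lambda\le n$,
\[
\PoD_\kappa(n,\lambda)=\max\Big\{\frac n\lambda,\ \frac{n-\kappa}{\lambda-1}\Big\},
\]
and the maximum is attained by $G_{n,\kappa}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gallai} and Lemma~\ref{lem:nu}, every $\kappa$-connected graph satisfies
\[
\DR(G)=\frac{n-\nu^*(G)}{\lambda-1}\ \le\ \frac{n-\min\{\kappa,n/\lambda\}}{\lambda-1}=\max\Big\{\frac n\lambda,\ \frac{n-\kappa}{\lambda-1}\Big\},
\]
with equality for $G_{n,\kappa}$.
\end{proof}

The theorem can also be stated without reference to the game.

\begin{corollary}
Let $G$ be $\kappa$-connected with $\kappa\ge2$, and give its vertices arbitrary nonnegative weights. For every $2\le\lambda\le n$, some connected set of $\lambda$ vertices carries at least a fraction $\min\{\frac\lambda n,\frac{\lambda-1}{n-\kappa}\}$ of the total weight. For every such $n$, $\kappa$ and $\lambda$, this fraction is best possible.
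\end{corollary}

\begin{proof}
By \eqref{eq:DRdual}, the largest fraction that can be guaranteed in $G$ for all weights is $1/\DR(G)$. Apply Theorem~\ref{thm:pod}.
\end{proof}

\end{document}
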